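\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Minimum Leakage of Sparse Secret Sharing\\ with Colluding Nodes over Large Fields}
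\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a secret sharing scheme must leak about a sparse matrix when the shares have to be sparse too. The entries of the matrix are i.i.d.\ over $\F_q$, non-zero with probability $p$, and uniform when non-zero. Any $t$ of $n$ nodes must recover the matrix, and $z$ nodes collude. Earlier work minimized the leakage for $t=2$ and $z=1$ over a restricted family of entrywise encoders. For polynomial (Reed--Solomon) shares, we optimize over all encoders, for all $t$ and $z$. The solution is exact for $z=1$. For $z\ge2$ it is accurate to $O(1/q)$ when the density of the shares exceeds $1-(1-p)^{t-z}$, and to first order in $\ln q$ otherwise. We then allow any linear reconstruction and shares $q^{o(1)}$ times as long as the secret, and let $q\to\infty$. For $t\le2z$ we find the optimal trade-off between leakage and the number of stored non-zero entries. For $t>2z$ the leakage per entry can be made to vanish once a node may store more than $p/(t-2z)$ non-zero entries per secret entry. This cost is optimal up to a factor of at most $1+z/\lfloor1/p\rfloor$.
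\end{abstract}

\section{Introduction}
Many data sets and trained models in machine learning are matrices that consist mostly of zeros. The cost of storing such a matrix, or of multiplying it by a vector, is governed by its number of non-zero entries. This saving is lost when the matrix is secret shared among untrusted nodes in the classical way~\cite{shamir,ms}, because every share is then uniformly distributed.

The one-time pad illustrates the difficulty. It stores a matrix $\bA$ as $\bR$ and $\bA+\bR$. Both shares can be kept sparse by drawing $\bR$ from a distribution that depends on $\bA$, but they then carry information about $\bA$. We want to know the least possible leakage when any $t$ of $n$ nodes must recover $\bA$ and any $z$ nodes may pool their shares.

Sparse shares were proposed in~\cite{xbw}. Xhemrishi, Egger and Bitar~\cite[Thm.~1]{xeb} minimized the total leakage of $\bR$ and $\bA+\bR$ over a three-parameter family of entrywise distributions, and found the optimum as the root of a cubic. They observed numerically that other entrywise distributions do no better. The papers~\cite{exwb,bewx} extend the calculation to $n$ equally sparse shares, still with $t=2$ and $z=1$ and within a similar family. Equal sparsities are proved there to be best for $n=2$, and~\cite[Sec.~VI]{bewx} conjectures the same for all $n$. Collusion is handled in~\cite{bewx} only when the nodes form two clusters that do not communicate. Sparse McEliece--Sarwate sharing with general $t$ and $z$ is left as an open problem in~\cite{exwb}.

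Two other lines of work are related. Chou and Kliewer~\cite{ck} determine the smallest shares when a fixed fraction of the secret may leak and the reconstruction is unrestricted. Information-theoretic distributed point functions~\cite{bgik} share a vector with one non-zero entry compactly, and are known to need an honest majority. Positions are also hidden in private writing~\cite{jj} and in sparse secure aggregation~\cite{tzt}. These works require the positions to stay hidden, whereas we also ask how much must leak when the shares are too sparse for that.

In this work, we first keep the polynomial shares of~\cite{xeb,exwb,bewx} and drop all restrictions on the encoder. For $z=1$, one distribution minimizes the leakage of all shares at once (Theorem~\ref{thm:one}). This proves that the solution of~\cite{xeb} is optimal among all encoders and settles the conjecture of~\cite{bewx}. For $z\ge2$ and large fields, we answer the question of~\cite{exwb} (Theorem~\ref{thm:two}). We then drop the polynomial form and keep only linear reconstruction (Theorem~\ref{thm:three}). As $q\to\infty$, and with longer shares allowed, we obtain the optimal trade-off for $t\le2z$. For $t>2z$, sparse shares turn out to be compatible with vanishing leakage per entry.

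Section~\ref{sec:prelim} describes the model. Section~\ref{sec:poly} treats polynomial shares and Section~\ref{sec:linear} treats general linear reconstruction. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\emph{Notation:} Bold letters are matrices or vectors, calligraphic letters are sets, and $[n]=\{1,\dots,n\}$. We write $\wt(\cdot)$ for the number of non-zero entries, $\be_j$ for a unit vector, and $\bX_\cZ$ for $(\bX_i)_{i\in\cZ}$. Information is measured in nats, and $h$ is the binary entropy function. The \emph{sparsity} of a random matrix is its expected fraction of zeros, and its \emph{density} is one minus its sparsity.

\emph{System model:} The secret $\bA\in\F_q^{r\times\ell}$ has $N=r\ell$ i.i.d.\ entries. As in~\cite{xeb}, an entry is zero with probability $s\in(0,1)$ and is otherwise uniform on $\F_q^*$. Throughout, $1\le z<t\le n$ and
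\[
p\triangleq1-s,\qquad k\triangleq t-z .
\]

\begin{definition}\label{def:scheme}
An $(n,t,z)$ scheme is a randomized map from $\bA$ to shares $\bX_1,\dots,\bX_n\in\F_q^{r'\times\ell}$ such that, for every set $\cT$ of $t$ nodes, there are fixed matrices $\bD_{\cT,i}$ with
\begin{equation}\label{eq:rec}
\bA=\sum_{i\in\cT}\bD_{\cT,i}\bX_i .
\end{equation}
Its \emph{leakage} is $L=\max_{|\cZ|=z}I(\bA;\bX_\cZ)/N$. Its \emph{weight} is $\max_i\E[\wt(\bX_i)]/N$, and its \emph{expansion} is $\max\{1,r'/r\}$.
\end{definition}

Condition~\eqref{eq:rec} lets the owner obtain a product $\bA\mathbf{v}$ from the products $\bX_i\mathbf{v}$. The need for such linear computations is the reason why~\cite{xeb} does not simply compress $\bA$ before sharing it.

Our answers are expressed through the function
\[
\psi(x,y)\triangleq h(x)-y\,h(x/y)\quad(0<x\le y\le1),\qquad \psi(x,y)\triangleq0\quad(y>1).
\]
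If $B\le M$ are binary with means $x$ and $y$, then $I(B;M)=\psi(x,y)$. For $x<y<1$ we have $\partial\psi/\partial y=\ln(1-x/y)\le-x/y$.

We also use a standard inequality. Let $U_1,\dots,U_m$ be i.i.d., let $V_1,\dots,V_m$ be arbitrary, and let $(U,V)$ be the pair $(U_j,V_j)$ at a uniformly random index $j$. By independence and by convexity of mutual information in the channel,
\begin{equation}\label{eq:single}
I(U_1,\dots,U_m;V_1,\dots,V_m)\ge\sum_jI(U_j;V_j)\ge m\,I(U;V).
\end{equation}

\section{Minimizing Leakage for Polynomial Shares}\label{sec:poly}
Let $q\ge n+k$, let $k$ divide $r$, and fix distinct points $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_k\in\F_q$. Splitting $\bA$ into $k$ row blocks and reading them in parallel gives $N/k$ vectors $\ba\in\F_q^k$. A \emph{polynomial scheme} chooses for each $\ba$ a polynomial $f$ of degree less than $t$ with $f(\beta_l)=a_l$ for $l\in[k]$. Node $i$ stores $x_i=f(\alpha_i)$. The $N/k$ polynomials may be any randomized function of the whole matrix $\bA$.

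Uniform polynomials give the scheme of~\cite{ms}. The case $t=2$ is the setting of~\cite{exwb,bewx}. For $n=t=2$, the shares are $\bR$ and $\bA+\bR$ up to non-zero constant factors, which is the setting of~\cite{xeb}.

\begin{lemma}\label{lem:single}
Any polynomial scheme can be replaced by one that applies a single kernel $P(f|\ba)$ independently to all vectors, without changing any sparsity or increasing any $I(\bA;\bX_\cZ)$. For the new scheme, $kL=\max_{|\cZ|=z}I(\ba;x_\cZ)$.
\end{lemma}
\begin{proof}
Take the law of $(\ba,f)$ at a uniformly random index and apply~\eqref{eq:single}.
\end{proof}

Put $B\triangleq\one\{\ba\ne\mathbf0\}$ and $\pi\triangleq\Pr(B=1)=1-s^k$.

\begin{lemma}\label{lem:plane}
Let $|\cZ|=z$ and $i\notin\cZ$. There are linear forms $c$ and $c'$ such that $x_i=c(\ba)+c'(x_\cZ)$ and $\Pr(c(\ba)=y\mid B=1)\le1/(q-1)$ for all $y\in\F_q$.
\end{lemma}
\begin{proof}
Interpolate $f$ from the $t$ points $\beta_1,\dots,\beta_k$ and $\alpha_j$, $j\in\cZ$. All Lagrange coefficients at $\alpha_i$ are non-zero. Given the support of $\ba$ and all but one of its non-zero entries, $c(\ba)$ is therefore uniform on $q-1$ values.
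\end{proof}

\begin{theorem}[No collusion]\label{thm:one}
Let $z=1$, and let $(s_1,\dots,s_n)$ lie in the relative interior of the set of sparsity vectors of polynomial schemes. There are $\lambda_1,\dots,\lambda_n>0$ such that the kernel
\begin{equation}\label{eq:gibbs}
P^\star(f|\ba)\propto\prod_{i:\,f(\alpha_i)=0}\lambda_i
\end{equation}
has these sparsities. Among all polynomial schemes with these sparsities, it minimizes $I(\bA;\bX_i)$ for every $i$ simultaneously.

If $t=2$, then $p_0=P^\star(f=0\,|\,a=0)$ is the unique solution of
\begin{equation}\label{eq:root}
\frac{(q-1)p_0}{1-p_0}=\prod_{i=1}^n\frac{(q-n)p_i}{1-p_1-\dots-p_n},\qquad p_i\triangleq\frac{s_i-sp_0}{1-s},
\end{equation}
for which $p_0,p_1,\dots,p_n$, $1-p_0$ and $1-p_1-\dots-p_n$ are positive. Moreover, for $t=2$ and a given average sparsity, equal sparsities minimize $\sum_iI(\bA;\bX_i)$.
\end{theorem}
\begin{proof}
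By Lemma~\ref{lem:single} it suffices to consider kernels. Multiplying $(\ba,f)$ by an element of $\F_q^*$ preserves the law of $\ba$, the sparsities and each $I(\ba;x_i)$. By convexity, averaging a kernel over these multiplications increases no leakage. After averaging, $x_i$ is uniform on $\F_q^*$ when it is non-zero. Since $z=1$, the pair $(\ba,x_i)$ determines $f$. Hence
\begin{equation}\label{eq:maxent}
I(\ba;x_i)=h(s_i)+(1-s_i)\ln(q-1)-H(f|\ba).
\end{equation}
Let $P^\star$ maximize $H(f|\ba)$ subject to the sparsities. It is unique by strict concavity, so averaging leaves it unchanged. By~\eqref{eq:maxent}, it minimizes all $n$ leakages. This much holds for every feasible sparsity vector.

A vector in the relative interior is attained by a mixture that gives positive mass to the uniform kernel. So some feasible kernel is strictly positive. Entropy has infinite slope at zero, so $P^\star$ is strictly positive too. The Lagrange conditions for the linear constraints now give~\eqref{eq:gibbs}.

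Let $t=2$. For $a=0$, one polynomial vanishes at all $\alpha_i$ and the other $q-1$ vanish at none. For $a\neq0$ and each $i$, exactly one polynomial vanishes at $\alpha_i$, and it vanishes nowhere else. The other $q-n$ vanish at no $\alpha_i$. The sparsity constraints give $P^\star(x_i=0\,|\,a)=p_i$ for $a\ne0$. By~\eqref{eq:gibbs}, the left side of~\eqref{eq:root} is $\prod_i\lambda_i$ and the $i$-th factor on the right is $\lambda_i$. On the stated interval the left side increases with $p_0$ and the right side decreases, which gives uniqueness.

Finally, the least total leakage is a convex function of $(s_1,\dots,s_n)$, because mutual information is convex in the kernel. For $t=2$, the zero patterns just listed are symmetric in the nodes, so this function is also symmetric by~\eqref{eq:maxent}. Averaging over permutations proves the last claim.
\end{proof}

For $n=2$, clearing denominators in~\eqref{eq:root} gives the cubic of~\cite[Thm.~1]{xeb}.

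For $z\ge2$ the sparsities no longer determine $H(x_\cZ)$, and the argument above breaks down. Let $L_{\rm opt}(d)$ be the least leakage of a polynomial scheme whose shares all have density at most $d$. Its behavior changes at $d=\pi$. To describe it below $\pi$, let $\cJ$ be a fixed $z$-subset of $[n]$ and $\cZ$ a uniformly random one, and define
\[
\varphi_j\triangleq\E\min\{j,|\cJ\setminus\cZ|\},\qquad
\Lambda(d)\triangleq\min\Big\{\sum_{j=1}^k\tau_j\varphi_j:\ 0\le\tau_j\le\tbinom kjp^js^{k-j},\ \sum_{j=1}^k\tau_j\ge\tfrac nz(\pi-d)\Big\}.
\]
Since $\varphi_j$ is non-decreasing, the minimum is found by filling $\tau_1,\tau_2,\dots$ in this order.

\begin{theorem}[Collusion]\label{thm:two}
\begin{enumerate}
\item[(i)] Let $z\ge2$, $\pi<d\le1-1/q$ and $q-1\ge30d/(d-\pi)$. Then
\begin{equation}\label{eq:two}
\psi(\pi,d)-\frac{33\,\pi}{(d-\pi)(q-1)}\le kL_{\rm opt}(d)\le\psi(\pi,d)-\frac\pi q .
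\end{equation}
\item[(ii)] Let $z\ge1$ and $\pi(1-z/n)\le d\le\pi$. Then $kL_{\rm opt}(d)=\Lambda(d)\ln q+O(1)$, where the implied constant depends only on $n$. For fixed $d<\pi(1-z/n)$ and large $q$, no polynomial scheme exists.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound in (i).} Put $y=dq/(q-1)\le1$. From $B$, draw a binary \emph{mask} $M\ge B$ with mean $y$. Take $f=0$ if $M=0$. If $M=1$, take $f$ uniform among the polynomials consistent with $\ba$. Each share has density $y(1-1/q)=d$, and $x_\cZ$ depends on $\ba$ only through $M$. Hence
\[
kL\le\psi(\pi,y)\le\psi(\pi,d)-\pi\ln(y/d)\le\psi(\pi,d)-\pi/q .
\]

\emph{Lower bound in (i).} A zero in a share of a non-zero secret helps to hide $B$ from a coalition that sees this zero. However, it gives a linear equation on $\ba$ to a coalition that does not see it. We balance the two effects over three coalitions.

For $i\in[3]$ let $\cZ=[z+1]\setminus\{i\}$. Let $V\in\{0,1,2\}$ count the zeros among the two symbols $x_j$ with $j\in[3]\setminus\{i\}$. Then $V$ is a function of $x_\cZ$, and $\E[2-V]\le2d$. By the chain rule,
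\begin{equation}\label{eq:chain}
I(\ba;x_\cZ)=h(\pi)-H(B|x_\cZ)+\pi I(\ba;x_\cZ|B=1).
\end{equation}
Set $\sigma=\sqrt{d/(d-\pi)}>1$ and
\[
\gamma_0=e^2(1+\sigma)^2,\quad\gamma_1=\gamma_2=q-1,\qquad
\omega_0=\sigma^2-1,\quad\omega_1=\sigma-1,\quad\omega_2=\frac{e\,\omega_0}{q-1}.
\]
The assumption on $q$ gives $\gamma_0\le30\sigma^2\le q-1$.

Any function $\Theta$ satisfies $D(P\|Q)\ge\E_P[\Theta]-\ln\E_Q[e^\Theta]\ge\E_P[\Theta]-\E_Q[e^\Theta-1]$. Let $P$ be the law of $(\ba,x_\cZ)$ given $B=1$, and let $Q$ be the product of its marginals. With the forms of Lemma~\ref{lem:plane}, take $\Theta=\one\{c(\ba)+c'(x_\cZ)=0\}\ln\gamma_V$. That lemma gives $\E_Q[e^\Theta-1]\le\E[\gamma_V|B=1]/(q-1)$. Therefore
\begin{equation}\label{eq:values}
I(\ba;x_\cZ|B=1)\ge\E\big[\one\{x_i=0\}\ln\gamma_V-\one\{V\ge1\}\,\big|\,B=1\big]-\frac{\gamma_0}{q-1}.
\end{equation}
Next, bound $H(B|x_\cZ)$ by the cross-entropy of a guess that gives odds $\omega_V$ to $B=1$. Since $\ln(1+\omega_V)\le(2-V)\ln\sigma+\omega_2$,
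\begin{align}
H(B|x_\cZ)&\le\E[\ln(1+\omega_V)-B\ln\omega_V]\nonumber\\
&\le2d\ln\sigma-\pi\ln\omega_0+\omega_2+\pi\,\E[\ln(\omega_0/\omega_V)\,|\,B=1].\label{eq:support}
\end{align}
As $\omega_0=\pi/(d-\pi)$, we have $2d\ln\sigma-\pi\ln\omega_0=d\,h(\pi/d)$. Inserting~\eqref{eq:values} and~\eqref{eq:support} into~\eqref{eq:chain} gives
\begin{equation}\label{eq:gamma}
kL\ge\psi(\pi,d)-\omega_2-\frac{\pi\gamma_0}{q-1}+\pi\,\E[\Gamma_i|B=1],
\end{equation}
where
\[
\Gamma_i\triangleq\one\{x_i=0\}\ln\gamma_V-\big(\one\{V\ge1\}+\ln(\omega_0/\omega_V)\big).
\]
The term in parentheses equals $0$, $\frac12\ln\gamma_0$ and $\ln(q-1)$ for $V=0,1,2$, respectively. The sum of the three $\Gamma_i$ is thus never negative:
\[
\begin{array}{c|l}
\text{zeros among }x_1,x_2,x_3&\Gamma_1+\Gamma_2+\Gamma_3\\\hline
0&0\\
1&\ln\gamma_0-2\cdot\frac12\ln\gamma_0=0\\
2&2\big(\ln(q-1)-\frac12\ln\gamma_0\big)-\ln(q-1)\ge0\\
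3&3\big(\ln(q-1)-\ln(q-1)\big)=0
\end{array}
\]
Average~\eqref{eq:gamma} over $i$. The remaining error is at most $\pi(e+30d)/((d-\pi)(q-1))$, which proves~\eqref{eq:two}.

\emph{Upper bound in (ii).} Let $(\tau_j)$ attain $\Lambda(d)$. Take $f=0$ if $\ba=\mathbf0$. If $\wt(\ba)=j\ge1$, then with probability $\tau_j/\Pr(\wt(\ba)=j)$ choose a uniform $z$-set $\cJ$ and the unique $f$ with $x_\cJ=\mathbf0$. Otherwise take $f$ uniform. Each density is at most $\pi-\frac zn\sum_j\tau_j\le d$.

Revealing the support of $\ba$, the branch taken and $\cJ$ costs $O(1)$ nats. Given these, a uniform $f$ leaks nothing. The other branch leaks at most $\min\{j,|\cZ\setminus\cJ|\}\ln q$, whose mean over $\cJ$ is $\varphi_j\ln q$.

\emph{Lower bound in (ii).} For any kernel, let $\cJ=\{i:x_i=0\}$. Given $x_\cZ$, $\cJ$ and the support of $\ba$, the polynomial $f$ is known at $t-\wt(\ba)+|\cJ\setminus\cZ|$ points. So at most $\max\{\wt(\ba)-|\cJ\setminus\cZ|,0\}$ degrees of freedom remain. Since $H(\ba)\ge\E[\wt(\ba)]\ln(q-1)$,
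\[
I(\ba;x_\cZ)\ge\E\min\{\wt(\ba),|\cJ\setminus\cZ|\}\ln q-O(1).
\]
The set function $\cJ\mapsto\min\{j,|\cJ\setminus\cZ|\}$ is monotone and submodular. Its average over $\cZ$ is therefore a non-decreasing concave function of $|\cJ|$, and is at least $\varphi_j\min\{|\cJ|/z,1\}$. It follows that
\[
kL\ge\sum_j\tau_j\varphi_j\ln q-O(1),\qquad\text{where }\tau_j\triangleq\E\big[\one\{\wt(\ba)=j\}\min\{|\cJ|/z,1\}\big].
\]
If $z+1$ given shares vanish, then $c(\ba)=0$ for a form from Lemma~\ref{lem:plane}. Hence $\Pr(B=1,|\cJ|>z)\le\binom n{z+1}/(q-1)$, and
\[
d\ge\E[B(1-|\cJ|/n)]\ge\pi-\frac zn\sum_j\tau_j-O(1/q).
\]
Since $\sum_j\tau_j\le\pi$, this proves the non-existence claim. For $d\ge\pi(1-z/n)$, raising the $\tau_j$ by $O(1/q)$ makes them feasible for $\Lambda(d)$. Thus $\sum_j\tau_j\varphi_j\ge\Lambda(d)-O(1/q)$.
\end{proof}

\begin{remark}
The bounds~\eqref{eq:two} depend on $(n,t,z)$ only through $k$. Take Shamir sharing ($k=1$) with $s=0.95$, $d=0.1$ and $q=2^{32}$. The least leakage is then within $10^{-8}$ of $\psi(0.05,0.1)\approx0.1292$ nats per entry, for all $3\le t\le n<q$.
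\end{remark}

\section{Sparse Schemes with General Linear Reconstruction}\label{sec:linear}
We now admit every scheme of Definition~\ref{def:scheme}. Shares may be longer than the secret, so we compare schemes by weight. The weight still measures storage as long as the expansion is $q^{o(1)}$.

\begin{lemma}\label{lem:storage}
If the weight is at most $w$ and the expansion is at most $\eta$, then $H(\bX_i)\le N(1+w\ln(\eta q))$ for all $i$.
\end{lemma}
\begin{proof}
Code each entry with probability $\eta/(\eta+1)$ for zero and $1/((\eta+1)(q-1))$ for each other symbol. The cross-entropy is at most $\eta N\ln(1+1/\eta)+wN\ln(\eta(q-1))$.
\end{proof}

\subsection{Creation of the Shares}
Let $q\ge n+t$ and fix distinct $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_t\in\F_q$. Cut the columns of $\bA$ into blocks of $b$ entries, which are encoded independently. We write a block as a sum of terms $a\,\be_j$, and share the values $a$ and the positions $\be_j$ separately. This uses the multiplication of packed shares~\cite{fy}, in the form familiar from cross-subspace alignment and private writing~\cite{jsj,jj}.

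A \emph{slot} of type $(\kappa,u,v)$, where $\kappa+u+v=t$, carries $\kappa$ terms $a_l\be_{j_l}$. An incomplete slot is padded with terms $0\cdot\be_1$. The slot uses a uniformly random polynomial $f$ of degree less than $\kappa+u$ with $f(\beta_l)=a_l$ for $l\in[\kappa]$. It also uses vector-valued polynomials $\bg_l$ of degree at most $v$ with $\bg_l(\beta_l)=\be_{j_l}$. Node $i$ receives the \emph{value} $f(\alpha_i)$ under the \emph{label} $(\bg_1(\alpha_i),\dots,\bg_\kappa(\alpha_i))$.

For each block, the share $\bX_i$ has one position for every label that can occur. That position holds the sum of the values received under the label. So a slot adds at most one non-zero entry to each share.

The products $f\bg_l$ have degree less than $t$. With $\theta_{\cT,i}$ the Lagrange basis for the points $\alpha_i$, $i\in\cT$, we get
\[
\sum_la_l\be_{j_l}=\sum_{i\in\cT}f(\alpha_i)\sum_l\theta_{\cT,i}(\beta_l)\,\bg_l(\alpha_i).
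\]
The inner sum depends only on $\cT$, $i$ and the label. Taking it as the corresponding column of $\bD_{\cT,i}$ gives~\eqref{eq:rec}. If $u=z$, the values at any $z$ nodes are uniform, and independent of $\bA$ and of all labels.

If $v=0$, then $\bg_l=\be_{j_l}$ and there are at most $b^\kappa$ labels. If $v=z$, uniformly random $\bg_l$ would hide the positions, but a label would then cost more than a value. We instead take
\begin{equation}\label{eq:labels}
\bg_l(\xi)=\be_{j_l}+\sum_{|\cZ|=z}\br_{l,\cZ}\Big(\prod_{i\in\cZ}\frac{\xi-\alpha_i}{\beta_l-\alpha_i}-1\Big).
\end{equation}
Here the $\br_{l,\cZ}$ are independent uniform integer vectors in $\{0,\dots,\nu-1\}^b$, mapped into $\F_q^b$. The use of one polynomial per coalition follows~\cite{cdi}. A node has at most $\big(b\nu^{b\binom nz}\big)^\kappa$ possible labels, and this bound does not depend on $q$.

\subsection{Analysis of the Schemes and Their Optimality}
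Fix $n,t,z$ and $p$. Fix any $\eta_q\ge1$ with $\eta_q\to\infty$ and $\ln\eta_q=o(\ln q)$ as $q\to\infty$ through prime powers. Let $L_q(w)$ be the infimum of the leakage over all dimensions $r,\ell$ and all schemes over $\F_q$ with weight at most $w$ and expansion at most $\eta_q$. It is $+\infty$ if there is no such scheme.

\begin{theorem}\label{thm:three}
As $q\to\infty$ with $w$ fixed, the following hold.
\begin{enumerate}
\item[(a)] If $t\le2z$ and $w>p/k$, then $L_q(w)\to\psi(p,kw)$.
\item[(b)] Let $t>2z$, and put $m=\lfloor k/z\rfloor$, $J=\lfloor1/p\rfloor$ and $G=1+m+\dots+m^{J-1}$. Then
\[
L_q(w)\to0\ \text{ if }\ w>\frac p{t-2z},\qquad\liminf L_q(w)>0\ \text{ if }\ w<\frac p{t-2z+z/G}.
\]
\item[(c)] For all $t$ and $z$, if $p/t<w\le p/k$, then $L_q(w)/\ln q\to p-kw$.
\end{enumerate}
\end{theorem}
\begin{proof}
For fixed $b$, each construction below has expansion bounded independently of $q$, and so is admissible for large $q$. In the converses, Lemma~\ref{lem:storage} gives $H(\bX_i)\le(w+o(1))N\ln q$, and we have $H(\bA)=N(h(p)+p\ln(q-1))$. All error terms are uniform in the dimensions.

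\emph{Construction for (a).} Choose $p<y<\min\{kw,1\}$. Mark every non-zero position, and mark each zero position independently with probability $(y-p)/(1-p)$. Place the marked entries, in order, into slots of type $(k,z,0)$. The weight is at most $y/k+1/b$, which is below $w$ for large $b$. A coalition learns nothing beyond the marks, so $L\le\psi(p,y)$. Now let $y$ tend to $\min\{kw,1\}$.

\emph{Converse for (a).} Consider a sequence of schemes with bounded $L$. Split a $t$-set $\cT$ into $\cZ$ of size $z$ and $\cK$ of size $k\le z$. Put $\bY=\sum_{i\in\cK}\bD_{\cT,i}\bX_i$ and $\bY'=\bA-\bY$. Then $\bY'$ is a function of $\bX_\cZ$, and each of $\bY$ and $\bY'$ leaks at most $NL$.

Number the entries $1,\dots,N$. Let $P_j$ be the conditional distribution of $Y_j$ given $Y_1,\dots,Y_{j-1}$. Define
\[
B_j=\one\{A_j\ne0\},\qquad\mu_j=\min\{1,-\log_qP_j(Y_j)\}.
\]
By the chain rule, $\sum_j\E[\mu_j]\le H(\bY)/\ln q\le(kw+o(1))N$.

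The variables $\bY'$ and $A_1,\dots,A_{j-1}$ determine $P_j$. Given them, assign probability $1-p$ to $A_j=0$, and probability $\frac p2(P_j(a-Y'_j)+1/q)$ to each $a\ne0$. These numbers sum to at most one. If $B_j=1$, the true value receives at least $\frac p2q^{-\mu_j}$. The cross-entropy bound gives
\[
H(\bA)-NL\le H(\bA|\bY')\le Nh(p)+Np\ln2+\ln q\sum_j\E[B_j\mu_j].
\]
Since $\ln(q-1)\ge\ln q-\ln2$, we obtain $\sum_j\E[B_j(1-\mu_j)]\le N(L+\ln4)/\ln q$.

Given $\bY$, draw bits $M_j$ with means $\mu_j$, using fresh randomness. Let $(B,M)$ be the pair $(B_j,M_j)$ at a uniformly random index. Data processing and~\eqref{eq:single} give $L\ge I(B;M)$. The two sums above give
\[
\Pr(M=1)\le kw+o(1),\qquad\Pr(B=1,M=0)=o(1).
\]
Every limit law of $(B,M)$ thus has $B\le M$, $\E[B]=p$ and $\E[M]\le kw$. Mutual information is continuous and $\psi(p,\cdot)$ is non-increasing, so $\liminf L\ge\psi(p,kw)$.

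\emph{Construction for (b).} Put $\kappa=t-2z$. Place the non-zero entries into slots of type $(\kappa,z,z)$, using~\eqref{eq:labels} with $\nu=b^2$. The weight is at most $p/\kappa+1/b$.

Fix a coalition $\cZ$. At each $\alpha_i$ with $i\in\cZ$, the factor multiplying $\br_{l,\cZ}$ in~\eqref{eq:labels} equals $-1$. The coalition's view of a block is therefore a function of the number of slots, the integer vectors $\br_{l,\cZ}-\be_{j_l}$, and independent randomness. The number of slots has entropy at most $\ln(b+1)$.

There are at most $b+\kappa$ of these integer vectors. Each lies in $\{-1,\dots,\nu-1\}^b$. Given $\bA$, they are independent and each is uniform on $\nu^b$ points. Given the number of slots, each therefore adds at most $b\ln(1+1/\nu)\le1/b$ nats of leakage. Hence $L\le(\ln(b+1)+1+\kappa/b)/b$, which tends to zero as $b$ grows.

\emph{Converse for (b).} Suppose that $L\to0$ along a sequence of schemes with $q\to\infty$. We derive a recursion modeled on the converses for private information retrieval~\cite{sj,bu}. Fix a $t$-set $\cT$, and put $\bY^\cI=\sum_{i\in\cI}\bD_{\cT,i}\bX_i$ for $\cI\subseteq\cT$. For a random set $\cC\subseteq[N]$ of positions, let $\bY^\cI_\cC$ be the restriction of $\bY^\cI$ to $\cC$, and define
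\[
F(\cI,\cC)=\frac{H(\bY^\cI_\cC,\cC)}{N\ln q}.
\]
This is subadditive over disjoint unions in $\cI$, and $F(\{i\},\cC)\le w+o(1)$.

For $0\le j\le J$, say that $\cC$ has \emph{level} $j$ if it contains each position independently with probability $jp$. Let $F_j$ be the average of $F(\cZ,\cC)$ over the $z$-subsets $\cZ$ of $\cT$, when $\cC$ has level $j$ and is independent of the shares. Then $F_0=0$ and $F_J\le zw+o(1)$.

We claim that this average changes by $o(1)$ if the level-$j$ set $\cC$ is instead generated from $\bA$ with fresh randomness. Marton's inequality~\cite{marton} states that any law $P$ and any product law $Q$ on $\{0,1\}^N$ have a coupling with expected Hamming distance at most $\sqrt{ND(P\|Q)/2}$. Apply it conditionally on each value of $\bY^\cZ$, and use Jensen's inequality and $I(\cC;\bY^\cZ)\le NL$. This yields a level-$j$ set $\tilde\cC$, independent of $\bY^\cZ$, with $\E|\cC\triangle\tilde\cC|\le N\sqrt{L/2}$. To pass from one restriction to the other, it suffices to name the other set and the missing symbols. Therefore
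\[
|F(\cZ,\cC)-F(\cZ,\tilde\cC)|\le\frac{\ln2}{\ln q}+\sqrt{L/2}=o(1),
\]
which proves the claim.

Let $\cS$ be the support of $\bA$, and let $1\le j\le J$. Form $\cC'$ by taking each position outside $\cS$ independently with probability $(j-1)p/(1-p)\le1$. Put $\cC=\cC'\cup\cS$. Then $\cC'$ has level $j-1$ and $\cC$ has level $j$. For $\cK=\cT\setminus\cZ$ we have $\bY^\cK=\bA-\bY^\cZ$, and $\bA$ vanishes outside $\cS$. Hence
\begin{align*}
H(\bY^\cK_\cC,\cC)&\ge H(\bY^\cK_{\cC'}|\cS,\cC')+H(\bY^\cK_\cS|\bY^\cK_{\cC'},\cS,\cC')\\
&\ge H(\bY^\cZ_{\cC'}|\cS,\cC')+H(\bA|\bY^\cZ,\cS,\cC').
\end{align*}
Since $H(\cS,\cC')\le N\ln3$ and $I(\bA;\bY^\cZ)\le NL$, this gives $F(\cK,\cC)\ge F(\cZ,\cC')+p-o(1)$.

Choose $\cZ$ uniformly, and split $\cK$ uniformly into $m$ sets of size $z$ and $k-mz$ single nodes. Subadditivity and the claim yield
\[
mF_j+(k-mz)w\ge F_{j-1}+p-o(1).
\]
In terms of $\Delta_j=zw-F_j$, this reads $\Delta_{j-1}\ge m\Delta_j+p-(t-2z)w-o(1)$. Iterate from $\Delta_J\ge-o(1)$ down to $\Delta_0=zw$. In the limit, $zw\ge G(p-(t-2z)w)$, that is, $w\ge p/(t-2z+z/G)$.

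\emph{Proof of (c).} Any $t$ shares determine $\bA$, so $H(\bA)\le NL+k(w+o(1))N\ln q$. This is the lower bound. For the upper bound, place the non-zero entries among the first $\tau b$ positions of a block into slots of type $(t,0,0)$. Place the other non-zero entries into slots of type $(k,z,0)$. The weight is at most $(p-p\tau z/t)/k+2/b$.

A coalition learns at most the support and $z$ symbols per slot of the first type. Thus $L\le h(p)+z(p\tau/t+1/b)\ln q$. Take a rational $\tau\le1$ with $p\tau z/t$ slightly above $p-kw$, which is possible since $w>p/t$. Then let $b$ grow with $\tau b$ an integer.
\end{proof}

Part (c) shows that, to first order in $\ln q$, sparse shares with linear reconstruction attain the storage--leakage curve of~\cite{ck}. Parts (a) and (b) resolve the bounded leakage that this first-order view does not detect.

\begin{remark}
For $t\le2z$, part (a) shows that vanishing leakage requires weight $1/k$, which is the cost of dense sharing. For $k=1$ and $p<w<1$, the limit $\psi(p,w)$ is already reached by the polynomial mask scheme in the proof of Theorem~\ref{thm:two}(i), which also works for $z=1$. By Theorem~\ref{thm:one}, the two-share solution of~\cite{xeb} with equal densities in $(p,1)$ is thus asymptotically optimal among all schemes of expansion $q^{o(1)}$.
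\end{remark}

\begin{remark}
For $t\ge3z$ we have $G\ge2^{\lfloor1/p\rfloor}-1$. If $z=1$, $t\ge3$ and $s=0.95$, the two thresholds in (b) differ by less than one part in $10^6$. For $n=60$, $t=58$ and $s=0.95$, the storage scheme in the first row of~\cite[Table~I]{xeb} has weight about $0.006$ and positive leakage. Part (b) gives vanishing leakage at weight $0.0009$. This comparison is asymptotic, because our labels are long and their cost is negligible only for very large $q$.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}
For i.i.d.\ secrets with uniform non-zero entries, we minimized the leakage of sparse polynomial shares over all encoders. The result is exact without collusion and asymptotically tight in $q$ with collusion. Under general linear reconstruction over large fields, vanishing leakage costs as much as dense sharing if $t\le2z$. If $t>2z$, any weight above $p/(t-2z)$ suffices.

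For $t>2z$, we have not determined the limit of $L_q(w)$ in the range $p/(t-z)<w\le p/(t-2z)$. It is also open how short the labels can be made, which decides whether the gain for $t>2z$ is available at practical field sizes. The optimal trade-off for secrets with correlated entries is a further open problem.

\end{document}
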